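# On Clipped Randomized Kaczmarz for General Matrices with Any Fraction of Random Corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a consistent linear system, the Randomized Kaczmarz method halves its error every $O(\kappa)$ steps, where $\kappa=m/\sigma_{\min}^2(A)$, for every row-normalized, full rank $m\times n$ matrix $A$. The guarantees for its corruption-robust variants need the rows to be spread over all directions, and for sparse matrices they are void or can degrade to $\kappa^2$. In this work, we remove this restriction for corruptions with random signs and arbitrary magnitudes, which may affect any fraction $\beta<1$ of the equations. We analyze a method that reads one row per step, computes no quantile, and clips the residual at a decaying threshold. For randomly located corruptions, its error bound halves every $O(\kappa\log m/(1-\beta)^2)$ steps on every matrix with $\sigma_{\min}^2(A)\gtrsim\log m/(1-\beta)^2$. A lower bound shows that this hypothesis, and the cost of the first constant-factor reduction under non-adaptive sampling, are optimal in the worst case. We additionally show that with two rows per step the assumption on the signs can be dropped: any corruption vector placed in random order is tolerated, at a rate set by the centered matrix.

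## I. Introduction

Row-action methods are attractive for very large linear systems because a step touches one equation and costs only as much as that equation has nonzero entries. The same feature makes them fragile, since one grossly wrong measurement can undo all earlier progress. Robust variants therefore compare each residual with a threshold before acting on it, and usually learn that threshold from the residuals of other equations.

This protection has had two costs. Each step must inspect many rows, and the theory applies essentially to matrices that behave like dense random ones. Sparse matrices, for which row-action steps are cheapest, are left out. It is natural to ask whether a robust method can use $O(1)$ rows per step and still have a guarantee that, like the classical one, depends on the matrix only through its smallest singular value.

## II. Problem setup and related literature

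We are given a full column rank matrix $A\in\mathbb R^{m\times n}$ with rows $\mathbf a_i$ of norm at most one, and a vector $\hat{\mathbf b}=A\mathbf x+\mathbf c$. The goal is to find $\mathbf x$. We write
$$\Sigma=A^TA/m,\qquad \kappa=m/\sigma_{\min}^2(A),$$
so that $\Sigma\succeq I/\kappa$ and $\operatorname{tr}\Sigma\le1$. For unit rows and $\mathbf c=\mathbf 0$, Strohmer and Vershynin [1] proved that Randomized Kaczmarz (RK) contracts the expected squared error by a factor $1-1/\kappa$ per step.

Quantile RK (QRK) [2], [3] tolerates $\beta m$ arbitrary corruptions, for small $\beta$, by rejecting equations whose residual exceeds the $q$-quantile of all residuals. Haddock, Ma and Rebrova [4] showed that a fixed fraction of the residuals suffices to estimate the quantile. They also experimented with samples of constant size and asked for a theory of that regime. Cai, Chen, Ma and Wu [5] proved that, for fixed small $\beta$, QRK needs a sample of order $\log N$ to run for $N$ steps, and that this is enough. Infinite horizons are treated in [6] and streaming systems in [7]. These results assume well-spread random rows, or a lower bound on the smallest singular value of *every* submatrix with a fixed fraction of the rows. The latter quantity vanishes as soon as one column of $A$ is sufficiently sparse.

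A second approach is the subgradient method for the $\ell_1$ loss with geometrically decaying steps [8], [9]. Jeong, Needell and Rebrova [10] analyzed it on a stream of fresh isotropic rows, allowing any fraction of symmetric corruptions. In these analyses, halving the error takes on the order of $\mu^{-2}$ steps or more, where
$$\mu=\min_{\|\mathbf u\|=1}\frac1m\sum_i|\langle\mathbf a_i,\mathbf u\rangle|.$$
One has $\kappa\le\mu^{-2}\le\kappa^2$. Tall Gaussian matrices are near the lower end, and very sparse well-conditioned matrices are near the upper end.

When $\beta\ge1/2$, recovery requires some assumption on $\mathbf c$. We say that $\mathbf c$ has *random signs* if
$$c_i=s_i\omega_i,$$
where the magnitudes $\omega_i\ge0$ are arbitrary and fixed, and the $s_i$ are independent uniform signs. The support and magnitudes may depend on $A$ and $\mathbf x$. The signs are drawn once, so reading an equation again returns the same wrong value. Related symmetric or oblivious models are studied in [11] for $\ell_1$ minimization, in [12] for stochastic gradient descent with Gaussian rows, and in [13] for the Huber estimator when the range of $A$ contains no nearly sparse vector.

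In this paper, we prove that under random signs a one-row method attains the RK rate up to a logarithmic factor, with no assumption on how the rows are spread (Theorem 1). To our knowledge, this is the first such guarantee. We complement it with a lower bound (Theorem 2) and with a two-row method for arbitrary corruption values in random order (Theorem 3). Our corruption models are weaker than the adversarial model of [2]–[5]. In return, they allow general matrices and every $\beta<1$.

The algorithm combines Huber's clipping [14] with the geometric decay of [8]–[10], so the contribution lies in the analysis. We show that the error stays subgaussian in each direction, with no dependence on the dimension. This aim is inspired by the self-balancing walk of Alweiss, Liu and Sawhney [15], whose drift is linear. Our drift is nonlinear, and we instead bound the sensitivity of the whole trajectory to the signs. Sensitivity arguments for M-estimators with strongly convex losses appear in [16].

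## III. Sub-sampled Clipped Randomized Kaczmarz

Let $\psi$ be the odd function given for $t\ge0$ by
$$\psi(t)=\begin{cases}t,&t\le1,\\ 2-(3-t)^2/4,&1\le t\le3,\\ 2,&t\ge3.\end{cases}$$
Thus $|\psi|\le2$, $0\le\psi'\le1$, and $\psi'$ is $\frac12$-Lipschitz.

The Sub-sampled Clipped Randomized Kaczmarz (sCRK) method works in rounds. Each round sweeps once through a random sample of $W$ equations, and over a round the threshold falls by half. A residual below the threshold gives an ordinary relaxed Kaczmarz step, and a larger one is clipped.

**Algorithm 1** sCRK$(A,\hat{\mathbf b},\gamma_0,\eta,W,N)$

1. Set $\mathbf x_0=\mathbf 0$ and $\gamma_k=\gamma_02^{-k/W}$.
2. For $k=0,\dots,N-1$:
   - If $W$ divides $k$, draw a uniformly random ordered list $\tau$ of $W$ distinct indices from $[m]$.
   - Let $i=i_k$ be the next index in $\tau$.
   - Set $\mathbf x_{k+1}=\mathbf x_k+\eta\gamma_k\,\psi\big((\hat b_i-\langle\mathbf a_i,\mathbf x_k\rangle)/\gamma_k\big)\,\mathbf a_i$.
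3. Return $\mathbf x_N$.

To allow dense noise as well, fix a level $\nu\ge0$ and call $G=\{i:\omega_i\le\nu\}$ the set of *clean* equations. The case $\nu=0$ is that of pure corruption. We abbreviate
$$\mathbf a_{(k)}=\mathbf a_{i_k},\qquad \chi_k=\mathbb 1\{i_k\in G\},\qquad g=2^{1/W}.$$
Since no index is repeated within a round, every $j$ and $k$ satisfy
$$\sum_{l<k:\ i_l=j}g^{-(k-l)}\le1+1+\tfrac12+\tfrac14+\dots=3.\tag{1}$$

## IV. Theoretical Guarantees

Theorem 1 is our main result. Its proof shows that no clean equation is ever clipped. Lemma 1 controls the sampling. Lemmas 2 and 3 bound the response of a linearized iteration to one perturbation and to many. Lemma 4 combines them to bound the dependence of the iterates on the signs, and Lemma 5 turns this into a tail bound.

The result depends on the *clean share* of the system, a number $\theta\in(0,1]$ such that
$$A_G^TA_G\succeq\theta\,A^TA.\tag{2}$$
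This is a condition on the single submatrix $A_G$. For randomly located corruptions it holds with $\theta=(1-\beta)/2$; see Section V-A.

**Theorem 1.** *Let $A$ have full column rank and rows of norm at most one. Let $\hat{\mathbf b}=A\mathbf x+\mathbf c$, where $\mathbf c$ has random signs and (2) holds. Let $L\ge\log(mN)$, and run Algorithm 1 with positive parameters satisfying*
$$\eta\le\frac{\theta}{10^7L},\qquad \frac{64\kappa}{\theta\eta}\le W\le\frac m2,\qquad \gamma_0\ge6\|\mathbf x\|,\qquad \gamma_N\ge2\nu.\tag{3}$$
*Let $\mathcal U$ consist of the rows of $A$ and at most $m$ other fixed vectors of norm at most one. With probability at least $1-e^{-L}$ over the signs and the sampling, all $k\le N$ and $\mathbf u\in\mathcal U$ satisfy*
$$|\langle\mathbf u,\mathbf x_k-\mathbf x\rangle|\le500\sqrt{\frac{\eta L}{\theta}}\;\gamma_k+\sqrt2\cdot4^{-k/W}\|\mathbf x\|\le\frac{\gamma_k}2.\tag{4}$$
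*In particular, including the coordinate vectors in $\mathcal U$ gives $\|\mathbf x_k-\mathbf x\|_\infty\le\frac12\gamma_02^{-k/W}$.*

**Remark 1.** Let $\nu=0$, and take $\eta$ as large and $W$ as small as (3) allows. This is possible once $\sigma_{\min}^2(A)\ge KL/\theta^2$ for an absolute constant $K$. Then $\|\mathbf x_N-\mathbf x\|_\infty\le\varepsilon\gamma_0$ after
$$N=O\!\left(\frac{\kappa L}{\theta^2}\log\frac1\varepsilon\right)$$
single-row steps, and one may take $L=O(\log m+\log\log(1/\varepsilon))$. For the Euclidean norm, replace $\varepsilon$ by $\varepsilon/\sqrt n$. Once $\gamma_k$ is below the smallest nonzero $|c_i|$, the test $|\hat b_i-\langle\mathbf a_i,\mathbf x_k\rangle|\le\gamma_k/2$ identifies $G$ exactly. From then on, plain RK can be run on the clean equations.

We now fix the notation for the proof. Put $\Lambda=30L$. By (3), we have $W\ge64$, $L\ge2$, and
$$g^4\le2,\qquad g^4-1\le\frac4W\le\frac{\theta\eta}{16\kappa},\qquad 12\eta\Lambda\le1.\tag{5}$$
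Let $\mathcal F_k$ be generated by all the signs and by $i_0,\dots,i_{k-1}$, and let $\mathbb E_k$ denote expectation given $\mathcal F_k$.

We use three standard results.

- *Matrix Chernoff bound without replacement* [17, Thm. 2.2]. Let $X_1,\dots,X_m$ be positive semidefinite $d\times d$ matrices with sum $I$ and norms at most $b$. If $R\subset[m]$ is a uniformly random set of fixed size, then
$$\mathbb P\Big(\sum_{i\in R}X_i\not\succeq\frac{|R|}{2m}I\Big)\le d\exp\Big(-\frac{|R|}{8mb}\Big).\tag{6}$$
- *Trace inequalities.* On symmetric matrices, $X\mapsto\operatorname{tr}e^X$ is monotone and convex, and $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ (Golden–Thompson). Their use for matrix concentration goes back to [18].
- *Logarithmic Sobolev inequality* [19, Thm. 5.1]. Let $\mathbf s$ be uniform on $\{\pm1\}^m$, and let $\mathbf s^j$ be $\mathbf s$ with its $j$-th entry flipped. With $\operatorname{Ent}(Z)=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ$, every real function $f$ satisfies
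$$\operatorname{Ent}(f^2)\le\sum_j\mathbb E\big(f(\mathbf s)-f(\mathbf s^j)\big)_+^2.\tag{7}$$

**Lemma 1.** *Let $T$ be the first $k<N$ at which one of the bounds*
$$\mathbb E_k\big[\chi_k\mathbf a_{(k)}\mathbf a_{(k)}^T\big]\succeq\frac\theta4\Sigma,\qquad \mathbb E_k\big[\mathbf a_{(k)}\mathbf a_{(k)}^T\big]\preceq2\Sigma\tag{8}$$
*fails, with $T=N$ if there is none. Then $T$ is a stopping time and $\mathbb P(T<N)\le e^{-\Lambda}$.*

*Proof.* Given $\mathcal F_k$, the index $i_k$ is uniform on the indices not yet used in its round. There are at least $m/2$ of them, so the second bound always holds. They include $[m]\setminus\tau$, so the first bound holds throughout any round in which $A_{G\setminus\tau}^TA_{G\setminus\tau}\succeq\frac14H$, where $H=A_G^TA_G$.

Apply (6) with $R=[m]\setminus\tau$ and $X_i=\mathbb 1\{i\in G\}H^{-1/2}\mathbf a_i\mathbf a_i^TH^{-1/2}$. By (2) and (3), $\|X_i\|\le\kappa/(\theta m)\le\eta/128$. A union bound over the rounds gives $\mathbb P(T<N)\le Nne^{-8/\eta}\le e^{-\Lambda}$. ∎

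Call weights $w_k\in[0,1]$ *admissible* if $w_k$ is $\mathcal F_{k+1}$-measurable and $w_k=1$ whenever $i_k\in G$. The associated matrices satisfy
$$B_k=I-\eta w_k\mathbf a_{(k)}\mathbf a_{(k)}^T,\qquad B_k^2\preceq I-\eta\chi_k\mathbf a_{(k)}\mathbf a_{(k)}^T.\tag{9}$$

**Lemma 2.** *Fix $l$, an $\mathcal F_l$-measurable vector $\mathbf d_l$ with $\|\mathbf d_l\|\le1$, and admissible weights for $k\ge l$. Put $\mathbf d_{k+1}=g^2B_k\mathbf d_k$. With probability at least $1-e^{-\Lambda}$, all $l\le k\le T$ satisfy*
$$Z_k:=\|\mathbf d_k\|^2+\frac{\theta\eta}{64}\sum_{p=l}^{k-1}\langle\mathbf a_{(p)},\mathbf d_p\rangle^2\le2.$$

*Proof.* Suppose that $k<T$ and $Z_k\le2$. Put $t=\langle\mathbf a_{(k)},\mathbf d_k\rangle$ and $Q=\Lambda\theta\eta\,\mathbf d_k^T\Sigma\mathbf d_k$. By (5), (9) and $I\preceq\kappa\Sigma$,
$$\Lambda(Z_{k+1}-Z_k)\le\frac Q{16}+Y-X,\qquad X=\Lambda\eta\chi_kt^2,\qquad Y=\frac{\Lambda\theta\eta t^2}{64}.$$
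Since $t^2\le2$, both $X$ and $Y$ lie in $[0,1]$. Hence $e^{Y-X}\le(1+2Y)(1-X/2)\le1+2Y-X/2$. By (8), $\mathbb E_kX\ge Q/4$ and $\mathbb E_kY\le Q/32$. Therefore
$$\mathbb E_ke^{\Lambda(Z_{k+1}-Z_k)}\le e^{Q/16}(1-Q/16)\le1.$$
So $e^{\Lambda Z_k}$, stopped at $\max(T,l)$ or when $Z_k$ first exceeds $2$, is a supermartingale with initial value at most $e^\Lambda$. Markov's inequality gives the claim. ∎

The next lemma is an operator norm bound. The trace of $S_k$ can be $n$ times larger, and avoiding that factor is essential.

**Lemma 3.** *For admissible weights, put $S_0=0$ and $S_{k+1}=g^4\big(B_kS_kB_k+\eta^2\mathbf a_{(k)}\mathbf a_{(k)}^T\big)$. With probability at least $1-e^{-\Lambda}$, we have $\|S_k\|\le384\eta/\theta$ for all $k\le T$.*

*Proof.* Let $X_k=\frac{\theta\Lambda}{128\eta}S_k$ and $\Phi_k=\operatorname{tr}e^{X_k}$. We must show that $\|X_k\|\le3\Lambda$. Suppose that this holds at some $k<T$, and write
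$$\mathbf a=\mathbf a_{(k)},\qquad Y=g^4X_k,\qquad B'=2B_k-I,\qquad \zeta=\theta\eta\Lambda/32.$$
Since $\frac12Y+\frac12B'YB'-B_kYB_k=\frac14(I-B')Y(I-B')\succeq0$, we have
$$X_{k+1}\preceq\tfrac12B'YB'+\tfrac12\big(Y+\zeta\mathbf a\mathbf a^T\big).$$
The matrix $B'YB'$ has the same eigenvalues as $Y^{1/2}B'^2Y^{1/2}$. By (9) with $2\eta$ in place of $\eta$, the latter is at most $Y-P$, where $P=2\eta\chi_kY^{1/2}\mathbf a\mathbf a^TY^{1/2}$. By (5), $\|P\|\le1$ and $\zeta\le1$. Thus $e^{-P}\preceq I-P/2$ and $e^{\zeta\mathbf a\mathbf a^T}\preceq I+2\zeta\mathbf a\mathbf a^T$.

The trace inequalities now give
$$\Phi_{k+1}\le\operatorname{tr}e^Y-\tfrac12\eta\chi_k\,\mathbf a^TYe^Y\mathbf a+\zeta\,\mathbf a^Te^Y\mathbf a.$$
By convexity of the scalar exponential and (5),
$$\operatorname{tr}e^Y\le\Phi_k+(1-g^{-4})\operatorname{tr}(Ye^Y)\le\Phi_k+\frac{\theta\eta}{16}\operatorname{tr}(\Sigma Ye^Y).$$
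Taking expectations and using (8), we obtain
$$\mathbb E_k\Phi_{k+1}-\Phi_k\le\frac{\theta\eta}{16}\operatorname{tr}\big(\Sigma(\Lambda I-Y)e^Y\big)\le e^\Lambda,$$
because $(\Lambda-y)e^y\le e^\Lambda$ for all real $y$ and $\operatorname{tr}\Sigma\le1$.

Stop at $T$ or when $\|X_k\|$ first exceeds $3\Lambda$. The stopped value of $\Phi$ has mean at most $n+Ne^\Lambda$. The probability of exceeding $3\Lambda$ is therefore at most $(n+Ne^\Lambda)e^{-3\Lambda}\le e^{-\Lambda}$. ∎

Now we introduce a reference process, in which the error starts at zero and clean equations are never clipped. Let $\phi_k(t)=t$ if $i_k\in G$, and let $\phi_k=\psi$ otherwise. For $\mathbf s\in\{\pm1\}^m$, set $\mathbf y_0(\mathbf s)=\mathbf 0$ and
$$\mathbf y_{k+1}=g\Big[\mathbf y_k-\eta\,\phi_k\big(\langle\mathbf a_{(k)},\mathbf y_k\rangle-s_{i_k}\omega_{i_k}/\gamma_k\big)\,\mathbf a_{(k)}\Big].\tag{10}$$
All sign vectors use the same sequence of rows. Each $\phi_k$ is odd, so $\mathbf y_k(-\mathbf s)=-\mathbf y_k(\mathbf s)$.

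**Lemma 4.** *Let $D_k$ be the $n\times m$ matrix with columns $\Delta_k^j=\mathbf y_k(\mathbf s^j)-\mathbf y_k(\mathbf s)$, and let $V=4\cdot10^4\,\eta/\theta$. With probability at least $1-(N+2)e^{-\Lambda}$, we have $\|D_k\|^2\le V$ for all $k\le N$.*

*Proof.* Let $r_k$ be the argument of $\phi_k$ in (10) for the sign vector $\mathbf s$, and put $t_{kj}=\langle\mathbf a_{(k)},\Delta^j_k\rangle$. Subtracting two copies of (10) gives
$$\Delta^j_{k+1}=g\Big[\Delta^j_k-\eta\big(\phi_k(r_k+t_{kj})-\phi_k(r_k)+h_k\mathbb 1\{i_k=j\}\big)\mathbf a_{(k)}\Big],\tag{11}$$
where
$$h_k=\phi_k(r_k+t_{k,i_k}+2c_{i_k}/\gamma_k)-\phi_k(r_k+t_{k,i_k}).$$
We have $|h_k|\le4$. For $i_k\notin G$ this follows from $|\psi|\le2$, and for $i_k\in G$ from $\gamma_k\ge2\nu$. We linearize (11) in two ways.

*Step 1: one column at a time.* Write $\phi_k(r_k+t_{kj})-\phi_k(r_k)=w_k^jt_{kj}$, with $w_k^j=1$ if $t_{kj}=0$. For each $p<N$, the weights $(w_k^{i_p})_{k>p}$ are admissible. Let $(\mathbf d^p_k)_{k>p}$ be the process of Lemma 2 with these weights and $\mathbf d^p_{p+1}=\mathbf a_{(p)}$. Unrolling (11) gives
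$$\Delta_l^j=-\eta g^2\sum_{p<l:\ i_p=j}h_p\,g^{-(l-p)}\,\mathbf d_l^p.$$
By Cauchy–Schwarz, (1) and $g^4\le2$,
$$t_{lj}^2\le96\eta^2\sum_{p<l:\ i_p=j}g^{-(l-p)}\langle\mathbf a_{(l)},\mathbf d_l^p\rangle^2.$$
Assume that $T=N$ and that the conclusion of Lemma 2 holds for all $N$ of these processes. Exchanging sums and using (1) again, we get for all $j$ and all $k\le N$
$$\begin{aligned}\sum_{l<k}g^{-(k-l)}t_{lj}^2&\le96\eta^2\sum_{p<k:\ i_p=j}g^{-(k-p)}\sum_{p<l<k}\langle\mathbf a_{(l)},\mathbf d_l^p\rangle^2\\&\le96\eta^2\cdot3\cdot\frac{128}{\theta\eta}\le V.\end{aligned}\tag{12}$$

*Step 2: all columns together.* The weights $w_k=\phi_k'(r_k)$ are admissible and do not depend on $j$. Let $B_k$ and $S_k$ correspond to them, and assume that the conclusion of Lemma 3 holds. By Taylor's theorem,
$$\phi_k(r_k+t_{kj})-\phi_k(r_k)=w_kt_{kj}+\rho_{kj},\qquad|\rho_{kj}|\le t_{kj}^2/4.$$
Fix $k$ and a unit vector $\mathbf v\in\mathbb R^m$. For $l<k$, define
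$$f_l=h_lv_{i_l}+\sum_j\rho_{lj}v_j,\qquad \mathbf z_l=\eta g^{2(k-l)}B_{k-1}\cdots B_{l+1}\mathbf a_{(l)}.$$
Then $S_k=\sum_{l<k}\mathbf z_l\mathbf z_l^T$, and (11) gives $D_k\mathbf v=-\sum_{l<k}g^{-(k-l)}f_l\mathbf z_l$. Hence
$$\|D_k\mathbf v\|^2\le\|S_k\|\sum_{l<k}g^{-2(k-l)}f_l^2.\tag{13}$$

We argue by induction on $k$, starting from $D_0=0$. Suppose that $\|D_l\|^2\le V$ for all $l<k$. Then $\sum_jt_{lj}^2=\|D_l^T\mathbf a_{(l)}\|^2\le V$, so Cauchy–Schwarz yields
$$\Big(\sum_j\rho_{lj}v_j\Big)^2\le\frac1{16}\Big(\sum_jt_{lj}^2\Big)\Big(\sum_jt_{lj}^2v_j^2\Big)\le\frac V{16}\sum_jt_{lj}^2v_j^2.$$
Combining this with (1), (12) and $V\le1$, we find
$$\sum_{l<k}g^{-2(k-l)}f_l^2\le2\cdot16\cdot3+2\cdot\frac{V^2}{16}\le97.$$
By (13), $\|D_k\|^2\le97\cdot384\,\eta/\theta\le V$, which completes the induction. The events assumed along the way fail with total probability at most $(N+2)e^{-\Lambda}$. ∎

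Lemma 4 may fail for a few sign vectors. The following form of Herbst's argument [19] allows for such exceptions.

**Lemma 5.** *Let $F:\{\pm1\}^m\to\mathbb R$ be odd, and suppose that $\sum_j(F(\mathbf s^j)-F(\mathbf s))^2\le V$ outside a set of probability at most $\delta$. If $t>0$ and $4mt^2\delta e^{t^2/V}\le V$, then $\mathbb P(|F|\ge t)\le2e^{-t^2/(2V)}$.*

*Proof.* Let $f$ be $F$ truncated to $[-t,t]$. It is odd, so $\mathbb Ef=0$ and $M(\xi):=\mathbb Ee^{\xi f}\ge1$. The quantity $\Gamma=\sum_j(f(\mathbf s^j)-f(\mathbf s))^2$ is at most $V$ outside the exceptional set, and at most $4mt^2$ everywhere.

Apply (7) to $e^{\xi f/2}$, and use $(e^y-e^z)_+\le e^y(y-z)_+$. For $0<\xi\le t/V$, this gives
$$\operatorname{Ent}(e^{\xi f})\le\frac{\xi^2}4\mathbb E\big[\Gamma e^{\xi f}\big]\le\frac{\xi^2}4\big(VM(\xi)+4mt^2\delta e^{t^2/V}\big)\le\frac{\xi^2V}2M(\xi).$$
Equivalently, the derivative of $\xi^{-1}\log M(\xi)$ is at most $V/2$. This function tends to $\mathbb Ef=0$ as $\xi\to0$, so $M(\xi)\le e^{\xi^2V/2}$. Markov's inequality at $\xi=t/V$ and the symmetry of $f$ finish the proof. ∎

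*Proof of Theorem 1.* The conclusion of Lemma 4 fails with probability at most $e^{-28L}$. By Markov's inequality, outside a set of row sequences of probability at most $e^{-14L}$, it fails with conditional probability at most $\delta=e^{-14L}$ over the signs. Fix such a row sequence. The signs remain uniform, because the rows are sampled independently of them.

For $\mathbf u\in\mathcal U$, the function $F(\mathbf s)=\langle\mathbf u,\mathbf y_k(\mathbf s)\rangle$ is odd, and
$$\sum_j\big(F(\mathbf s^j)-F(\mathbf s)\big)^2=\|D_k^T\mathbf u\|^2\le\|D_k\|^2.$$
Lemma 5 applies with $t=\sqrt{6LV}$, since $24mLe^{6L}\delta\le1$. There are at most $2mN\le2e^L$ pairs $(k,\mathbf u)$ with $k\ge1$. So, except with total probability $e^{-14L}+4e^{-2L}$,
$$|\langle\mathbf u,\mathbf y_k\rangle|\le\sqrt{6LV}\le500\sqrt{\eta L/\theta}\le\tfrac14\qquad\text{for all }k\le N,\ \mathbf u\in\mathcal U.\tag{14}$$

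Next, let $\tilde{\mathbf y}_k$ follow (10) from $\tilde{\mathbf y}_0=-\mathbf x/\gamma_0$. The difference quotients of $\phi_k$ are admissible weights, and with them $\tilde{\mathbf y}_{k+1}-\mathbf y_{k+1}=gB_k(\tilde{\mathbf y}_k-\mathbf y_k)$. By Lemmas 1 and 2, except with probability $2e^{-\Lambda}$,
$$\|\tilde{\mathbf y}_k-\mathbf y_k\|\le\sqrt2\,g^{-k}\|\mathbf x\|/\gamma_0\le\tfrac14\qquad\text{for all }k\le N.\tag{15}$$
Since $L\ge2$, (14) and (15) hold together with probability at least $1-e^{-L}$.

On this event $|\langle\mathbf a_i,\tilde{\mathbf y}_k\rangle|\le\frac12$ for every row, and $|c_i|/\gamma_k\le\frac12$ for $i\in G$. Along $\tilde{\mathbf y}$, the argument of $\phi_k$ at each clean step therefore lies in $[-1,1]$, where $\phi_k=\psi$. Thus $\tilde{\mathbf y}_k$ obeys (10) with $\psi$ at every step.

The vectors $(\mathbf x_k-\mathbf x)/\gamma_k$ obey the same recursion from the same initial point. Hence $\mathbf x_k-\mathbf x=\gamma_k\tilde{\mathbf y}_k$, and (4) follows from (14) and (15). ∎

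## V. Examples and Extensions

### A. Checking assumptions

Suppose that $G$ is a uniformly random set of $(1-\beta)m$ indices. By (6), condition (2) holds with $\theta=(1-\beta)/2$, except with probability $n\exp(-(1-\beta)\sigma_{\min}^2(A)/8)$. The only requirement on the matrix is then $\sigma_{\min}^2(A)\gtrsim L/(1-\beta)^2$, and a round has $O(\kappa L/(1-\beta)^2)$ steps.

The support may also be adversarial. If every submatrix with $(1-\beta)m$ rows has smallest singular value at least $\sigma_*$, then (2) holds for every support with $\theta=\sigma_*^2/\sigma_{\max}^2(A)$.

For a comparison with earlier methods, let the rows be independent, each with $d$ entries $\pm d^{-1/2}$ at random positions and with random signs. For $m\gtrsim n\log n$, we have $\kappa\le2n$ with high probability. Some column has at most $md/n$ nonzero entries. Let $\mathbf x$ be the corresponding coordinate vector, and start from $\mathbf 0$.

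- Even with no corruption, the $q$-quantile of the residuals is zero for $q<1-d/n$, so QRK never moves.
- On the same clean system, the median-of-eleven method tested in [4] leaves its starting point with probability at most $\binom{11}6(d/n)^6$ per step.
- Since $\mu\le\sqrt d/n$, the subgradient bounds require order $n^2/d$ steps or more per halving.

By contrast, for any fixed $\beta<1$, randomly located corruptions with random signs, and $m\gtrsim nL$, Theorem 1 requires $O(nL)$ steps per halving. Each step costs $O(d)$ operations.

### B. Optimality

**Theorem 2.** *Let $n\ge16$ and $\beta\in(0,1)$. Let $A$ consist of $m/n$ stacked copies of $I_n$, so that $\kappa=n$ and $\sigma_{\min}^2(A)=m/n$. Let $\mathbf x$ be a uniformly random coordinate vector. There is a symmetric distribution with mass $1-\beta$ at zero such that the following holds when the $c_i$ are drawn from it independently.*

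*Suppose that a method reads at most $N$ entries of $\hat{\mathbf b}$, at positions chosen without looking at $\hat{\mathbf b}$, and achieves $\|\hat{\mathbf x}-\mathbf x\|_\infty<\frac12$ with probability at least $\frac12$. Then*
$$\min(N,m)\ge\frac{n\log n}{4(1-\beta)\log\frac{2-\beta}\beta}.$$
*For $\beta\ge\frac12$, the right side is at least $\kappa\log n/(12(1-\beta)^2)$.*

*Proof.* Let $\vartheta=\beta/(2-\beta)$ and $\mathbb P(c_i=z)=(1-\beta)\vartheta^{|z|}$ for $z\in\mathbb Z$. The Kullback–Leibler divergence of the law of $c_i+1$ from that of $c_i$ is
$$J=\log(1/\vartheta)\,\mathbb E\big[|c_i+1|-|c_i|\big]=(1-\beta)\log(1/\vartheta).$$
Condition on the internal randomness of the method. It then reads a fixed number $N_j$ of distinct copies of coordinate $j$, with $\sum_jN_j\le\min(N,m)$. When $\mathbf x$ is the $j$-th coordinate vector, the law of the data has divergence $N_jJ$ from its law under $\mathbf x=\mathbf 0$.

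A successful output identifies $j$. By Fano's inequality, the success probability is at most
$$\frac{J\min(N,m)/n+\log2}{\log n}.$$
As $\log2\le\frac14\log n$, the first claim follows. The second holds because $J\le3(1-\beta)^2$ for $\beta\ge\frac12$. ∎

Let $\beta\ge\frac12$, and let $m$ be polynomial in $n$. Taking $N=m$ shows that *every* method needs $\sigma_{\min}^2(A)\gtrsim\log m/(1-\beta)^2$ on this example, which matches the hypothesis of Theorem 1. Under that hypothesis, three rounds of Algorithm 1 with $\gamma_0=6$ reach the stated accuracy. They read $O(\kappa\log m/(1-\beta)^2)$ entries, which matches the bound on $N$.

### C. Samples of size two

Corruptions need not be symmetric. In the main experiments of [4], for instance, they all equal ten. When they are placed in random order, symmetry can be created by subtracting one equation from another, a classical device in regression [20].

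Let $\bar{\mathbf a}$ be the mean row, let $\bar A$ have rows $\mathbf a_i-\bar{\mathbf a}$, and put $\bar\sigma=\sigma_{\min}(\bar A)$ and $\bar\kappa=m/\bar\sigma^2$. Some dependence on $\bar A$ is unavoidable. If $A\mathbf v$ is the all-ones vector, then $\mathbf x$ with half of its measurements raised by one gives the same data as $\mathbf x+\mathbf v$ with the other half lowered by one.

**Algorithm 2** Paired sCRK$(A,\hat{\mathbf b},\gamma_0,\eta,W,N)$

1. Draw a uniformly random permutation $\pi$ of $[m]$, and set $m'=\lfloor m/4\rfloor$.
2. For $j\le m'$, define $\mathbf a'_j=\frac12(\mathbf a_{\pi(2j-1)}-\mathbf a_{\pi(2j)})$ and $\hat b'_j=\frac12(\hat b_{\pi(2j-1)}-\hat b_{\pi(2j)})$.
3. Return sCRK$(A',\hat{\mathbf b}',\gamma_0,\eta,W,N)$, forming each equation only when it is used.

**Theorem 3.** *There is an absolute constant $K$ with the following property. Let $A$ have rows of norm at most one, and let $\mathbf c$ be a uniformly random rearrangement of any fixed vector with at most $\beta m$ nonzero entries, where $\beta<1$. Suppose that $L\ge\log(mN)$ and $\bar\sigma^2\ge KL/(1-\beta)^4$. Run Algorithm 2 with a positive $\gamma_0\ge6\|\mathbf x\|$ and*
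$$\theta=\frac{(1-\beta)^2}{1280},\qquad\eta=\frac\theta{10^7L},\qquad W=\Big\lceil\frac{1280\bar\kappa}{\theta\eta}\Big\rceil=O\Big(\frac{\bar\kappa L}{(1-\beta)^4}\Big).$$
*With probability at least $1-2e^{-L}$, we have $\|\mathbf x_k-\mathbf x\|_\infty\le\frac12\gamma_02^{-k/W}$ for all $k\le N$.*

*Proof.* The sequence $(c_{\pi(i)})_i$ is a uniformly random rearrangement of the fixed vector, independent of $\pi$. Its law is unchanged by swaps within pairs. Therefore $\mathbf c'=\hat{\mathbf b}'-A'\mathbf x$ has random signs, conditionally on $\pi$ and on the magnitudes $|c'_j|$.

Let $G'=\{j:c_j'=0\}$, $\alpha=1-\beta$ and $H=\bar A^T\bar A$. Note that $\|\mathbf a_j'\|\le1$, $A'^TA'\preceq H/2$ and $\bar\sigma^2\le m$. It suffices to prove that, with probability at least $1-e^{-L}$,
$$A'^TA'\succeq\frac H{80},\qquad (A'_{G'})^TA'_{G'}\succeq\frac{\alpha^2H}{2560}.\tag{16}$$
Indeed, (16) gives $m'/\sigma_{\min}^2(A')\le20\bar\kappa$ and clean share $\theta$. For large $K$ we also have $W\le m'/2$, so Theorem 1 applies to the paired system with $\nu=0$.

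Let $R$ be the set of unpaired indices, so that $|R|\ge m/2$. The vectors $\big(m^{-1/2},H^{-1/2}(\mathbf a_i-\bar{\mathbf a})\big)\in\mathbb R^{n+1}$ have squared norms at most $5/\bar\sigma^2$, and their outer products sum to $I$. Apply (6) to these outer products, and separately to the normalized indicators of $c_i=0$. Except with probability $(n+1)e^{-\bar\sigma^2/80}+e^{-\alpha m/16}$, every set $U\supseteq R$ satisfies
$$\min_{t\in\mathbb R}\sum_{i\in U}(\langle\mathbf a_i,\mathbf v\rangle-t)^2\ge\tfrac14\mathbf v^TH\mathbf v\ \text{ for all }\mathbf v,\qquad|\{i\in U:c_i=0\}|\ge\frac{\alpha m}4.\tag{17}$$

Reveal the pairs and their corruption values one pair at a time. Call a step *regular* if the set $U$ of unrevealed indices before that step satisfies (17). This is determined by the past, and on the event above all steps are regular.

For two distinct uniform indices $i,i'\in U$, the mean of $\langle\mathbf a_i-\mathbf a_{i'},\mathbf v\rangle^2$ equals $2/(|U|-1)$ times the minimum in (17). At a regular step, the matrix
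$$X_j=H^{-1/2}\mathbf a'_j(\mathbf a'_j)^TH^{-1/2}$$
thus has conditional mean at least $I/(8m)$. Independently of the two indices, both corruption values vanish with conditional probability at least $\alpha^2/32$, since $\alpha m\ge8$. So $\mathbb 1\{j\in G'\}X_j$ has conditional mean at least $\alpha^2I/(256m)$.

Let $Y_j$ be either of these two sequences, and let $\mu_0I$ be the lower bound on its conditional mean. Since $0\preceq\bar\sigma^2Y_j\preceq I$, we have $e^{-\bar\sigma^2Y_j}\preceq I-(1-e^{-1})\bar\sigma^2Y_j$. Applying Golden–Thompson at each step gives
$$\mathbb E\Big[\mathbb 1\{\text{all steps are regular}\}\operatorname{tr}e^{-\bar\sigma^2\sum_jY_j}\Big]\le ne^{-(1-e^{-1})\bar\sigma^2m'\mu_0}.$$
By Markov's inequality, the probability that all steps are regular and $\sum_jY_j\not\succeq\frac12m'\mu_0I$ is at most $ne^{-\bar\sigma^2m'\mu_0/8}$. As $m'\ge m/5$, this proves both parts of (16). For large $K$, the four failure probabilities sum to at most $e^{-L}$. ∎

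## VI. Conclusion and Future Directions

This paper shows that randomly signed corruptions, however large and at any fixed rate below one, slow the Kaczmarz method by only a logarithmic factor when they are randomly located. One row per step suffices, and the only assumption on the matrix is a lower bound on its smallest singular value that cannot be weakened in general. Two rows per step handle arbitrary corruption values in random order.

Several questions remain. The method needs bounds on $\kappa$, $\theta$ and $\|\mathbf x\|$, and our constants are far too large to guide their choice in practice. We do not know whether the logarithm must be paid at every halving or only at the first, or whether the exponent four in Theorem 3 can be lowered to two. Finally, the proof uses symmetry in an essential way, and it does not cover corruptions whose signs are chosen by an adversary.
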